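# About the dead units of the multidimensional CLVQ algorithm with constant gain: an example where only two units survive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the invariant probability measures $\nu^\varepsilon$ of the competitive learning vector quantization (CLVQ) algorithm with $n$ units, and their weak limits $\nu^0$ as the gain $\varepsilon$ goes to $0$. The stimuli are i.i.d., with a compactly supported distribution $\mu$ that charges no hyperplane. Bouton and Pagès showed that $\nu^0$ is carried by the equilibria when the support is path-connected with nonempty interior. They expected that only true, attracting $n$-point equilibria are charged. We first show that $\nu^\varepsilon$ always exists and that, if the support is convex, the units are $\nu^0$-a.s. distinct with cells of positive mass. Our main result is that convexity cannot be dropped from the last assertion. For every $n\ge3$ we construct a smooth positive density on a nonconvex quadrilateral for which the chain is irreducible on open sets and yet, $\nu^0$-a.s., only two cells have positive mass. Two is the least possible number. The density can be chosen so that the distortion exceeds the optimum by any prescribed factor, and this loss persists, in time average, under every slow enough cooling of the gain. The example extends to every dimension $d\ge2$.

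*Key words and phrases.* Vector quantization, competitive learning, dead units, invariant measure, metastability.

## Introduction and main definitions

To quantize a distribution $\mu$ on $\mathbb R^d$ with $n$ prototypes, or units, one tries to minimize the distortion

$$E_n^\mu(x):=\frac12\int\min_{1\le i\le n}\|x_i-\omega\|^2\,\mu(d\omega).$$

The CLVQ algorithm does so on line, by moving toward each stimulus the unit closest to it. A familiar defect of this rule is that some units may never be the closest one. Such *dead units* are usually blamed on a poor initialization (see [6] for a classical remedy) or on a drift of the data [11].

A constant gain looks like a cure when the stimuli are i.i.d. If the support is path-connected with nonempty interior, the chain is irreducible on open sets, so a dead unit can always be revived. One then expects the stationary regime to use all $n$ units. We show that, in the small gain limit, this is right for convex supports and can be completely wrong otherwise. The noise of the algorithm may kill working units much faster than it revives dead ones.

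*Definition of the algorithm.* Let $\mu$ have compact support, and let $C$ be the convex hull of this support. We always assume that $\mu$ is *strongly diffuse*, that is, $\mu(H)=0$ for every hyperplane $H$. The stimuli $\omega^t$ are i.i.d. with law $\mu$. Given $X^0\in C^n$ and gains $\varepsilon_t\in(0,1)$, the *winner* at time $t$ is the lowest index $i$ minimizing $\|X^t_i-\omega^{t+1}\|$, and

$$X_i^{t+1}=X_i^t+\varepsilon_t(\omega^{t+1}-X_i^t),\qquad X_j^{t+1}=X_j^t\quad(j\ne i).$$

When $\varepsilon_t\equiv\varepsilon$, we write $\nu^\varepsilon$ for any invariant probability measure of this chain. We write $\nu^0$ for any weak limit of such measures along a sequence $\varepsilon\to0$.

**DEFINITION 1.** The cell $C_i(x)$ is the set of stimuli won by unit $i$ in the configuration $x$. The unit is *alive* if $\mu(C_i(x))>0$ and *dead* otherwise. An *equilibrium* is a zero of the function $h$ given by $h_i(x):=\int_{C_i(x)}(x_i-\omega)\,\mu(d\omega)$. The set of configurations with pairwise distinct components is denoted by $D$.

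*Existing results.* Burton and Faris [4] proved the stability of the algorithm for uniform stimuli on a cube. Bouton and Pagès [3] treated general distributions in dimension $d\ge2$ under the assumption

$$\operatorname{supp}(\mu)\text{ is path-connected and has a nonempty interior.}\tag{1}$$

Under (1), the chain hits with positive probability, from any starting point, every open set that meets $\operatorname{supp}(\mu)^n$ ([3], Theorem 1). If moreover $\mu$ is strongly diffuse, then ([3], Theorem 6(a))

$$\nu^0(\{h=0\})=1.\tag{2}$$

They obtained the existence of $\nu^\varepsilon$ for a convex support, under a local lower bound on $\mu$, and conjectured it for more general supports. They also conjectured that (2) can be improved: $\nu^0$ should be carried by $D$, hence by true $n$-point equilibria, and probably by attracting ones. Their conclusion suggests procedures of annealing type to reach an optimal quantizer.

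The limits $\nu^0$ have since been studied for general constant step algorithms [8], and in a quasi-Feller framework applied to Lloyd's method [1]. Azizian, Iutzeler, Malick and Mertikopoulos [2] show that stochastic gradient descent selects minimizers which need not be global. They assume a smooth potential and a noise with positive definite covariance, whereas a dead unit receives no noise at all. For decreasing gains, the convergence theorems of [5], [12] and [13] use separation assumptions on the units or on the equilibria. To our knowledge, no earlier work decides whether $\nu^0$ can charge configurations with dead units under (1).

Section 1 contains the improvements of (2) that do hold. Section 2 states the main theorem and constructs the example. Section 3 shows that a configuration with two working units lasts a long time. Section 4 shows that it is reached much sooner, and Section 5 concludes.

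The comparison of entrance and exit costs goes back to Freidlin and Wentzell [9], and we use it in a form close to Ellison's [7]. The idea of dragging units by prescribed stimuli comes from [3]. What is specific to our example is a trap that can be opened cheaply only with the help of a third working unit.

## 1. Existence of $\nu^\varepsilon$ and location of the clusters

### 1.1. The main result

**THEOREM 1.** *Let $\mu$ be strongly diffuse with compact support, and let $n\ge2$.*

(a) *For every $\varepsilon\in(0,1)$, an invariant probability measure $\nu^\varepsilon$ exists.*

(b) *For $\nu^0$-almost every $x$, any two units that coincide are both dead.*

**COROLLARY 1.** *Under the same assumptions:*

(a) *If $\operatorname{supp}(\mu)$ is convex, then $\nu^0(D)=1$ and $\nu^0$-a.s. all the units are alive.*

(b) *In any case, $\nu^0$-a.s. at least two units are alive. If $n\le3$, then $\nu^0(D)=1$.*

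**PROOF.** (a) Each component lies in $C=\operatorname{supp}(\mu)$, so the unit of lowest index located there is alive. By Theorem 1(b), it is alone.

(b) If a single unit is alive, its closed Voronoi region contains $\operatorname{supp}(\mu)$, hence $C$. All the units then coincide with it, which Theorem 1(b) forbids. A coincidence therefore requires two dead units besides two living ones. $\square$

### 1.2. Proof of Theorem 1

Let $H_{ij}(x)$ be the hyperplane through $x_i$ orthogonal to $x_i-x_j$ (orthogonal to the first axis if $x_i=x_j$). If $i$ wins $\omega$ and moves to $x_i'$, then for $j\neq i$,

$$\|x_i'-x_j\|\ge(1-\varepsilon)\|x_i-x_j\|+\varepsilon\operatorname{dist}(\omega,H_{ij}(x)).\tag{3}$$

This is clear if $x_i=x_j$. Otherwise, let $k$ be the component of $\omega-x_i$ in the direction of $x_i-x_j$. Since $i$ wins, $k\ge-\|x_i-x_j\|/2$, so that $k\ge|k|-\|x_i-x_j\|$. Now (3) follows from $\|x_i'-x_j\|\ge\|x_i-x_j\|+\varepsilon k$.

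Set $\varpi(\alpha):=\sup_H\mu(\operatorname{dist}(\cdot,H)\le\alpha)$. By compactness and strong diffuseness, $\varpi(\alpha)\to0$ as $\alpha\to0$. Let $S_\alpha$ be the set of pairs $(x,\omega)$ such that $\omega$ is within $\alpha$ of some $H_{ij}(x)$. Its sections have $\mu$-measure at most $n^2\varpi(\alpha)$.

Let $O_\beta$ be the set of pairs $(x,\omega)$ such that every unit closest to $\omega$ is at distance less than $\beta$ from another unit. This set is open. Put $O_0:=\bigcap_{\beta>0} O_\beta$.

(a) Take $\beta=\varepsilon\alpha$, and count the pairs of units at distance less than $\beta$. By (3), one step changes this count by at most $n\mathbf 1_{S_\alpha}-\mathbf 1_{O_\beta}$. The average $\pi_T$ of the laws of $X^0,\dots,X^{T-1}$ therefore satisfies

$$(\pi_T\otimes\mu)(O_\beta)\le n^3\varpi(\alpha)+n^2/T.$$

Any weak limit $\nu$ of $(\pi_T)$ thus has $(\nu\otimes\mu)(O_0)=0$. Ties between units at distinct locations are negligible too. The updating map is then continuous $\nu\otimes\mu$-a.e., and the Krylov–Bogoliubov argument shows that $\nu$ is invariant.

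(b) Fix $\alpha,\beta>0$ and suppose that $\varepsilon\alpha\le\beta$. By (3), one step increases $\sum_{i<j}\min(\|x_i-x_j\|,2\beta)$ by at least $\varepsilon(\alpha\mathbf 1_{O_\beta\setminus S_\alpha}-2n\beta)$. Invariance gives

$$(\nu^\varepsilon\otimes\mu)(O_\beta)\le n^2\varpi(\alpha)+2n\beta/\alpha.$$

Let $\varepsilon$, then $\beta$, then $\alpha$ go to $0$. We get $(\nu^0\otimes\mu)(O_0)=0$, which proves (b). $\square$

## 2. A distribution for which only two units survive

### 2.1. The main result

**THEOREM 2.** *Let $d\ge2$, $n\ge3$ and $\delta\in(0,1)$. There is a distribution $\mu$ on $\mathbb R^d$, depending on $n$ and $\delta$, with a $C^\infty$ positive density on its support. This support is a nonconvex quadrilateral if $d=2$, and its product with a closed ball if $d\ge3$.*

*There are also a point $z$ at distance $1$ from the support, a constant $V>0$ and a closed set $\mathcal G\subset C^n$. Every $x\in\mathcal G$ has $n-2$ components within $\delta$ of $z$ and satisfies*

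$$E_n^\mu(x)\ge\delta^{-1}\min E_n^\mu,\tag{4}$$

*and the following hold.*

(a) *For all small $\varepsilon$, every invariant probability measure satisfies $\nu^\varepsilon(\mathcal G)\ge1-e^{-V/(2\varepsilon)}$.*

(b) *For every limit $\nu^0$ and $\nu^0$-almost every $x$, exactly two units are alive. Moreover, $x$ lies on a nondegenerate segment of equilibria, so it is not an attracting equilibrium.*

(c) *Suppose that the gains $\varepsilon_t$ are deterministic, decrease to $0$ and satisfy $\liminf\varepsilon_t\log t>2V$. Then, from any starting point,*

$$\frac1t\sum_{k<t}\mathbb P(X^k\in\mathcal G)\longrightarrow1.$$

**REMARKS.** (a) Assumption (1) holds, so the chain is irreducible on open sets. Nevertheless, in the limit, its $n$ units do no better than an optimal quantizer with two points.

(b) By Corollary 1, the number two cannot be lowered and the quadrilateral cannot be replaced by a triangle. There is no example with connected support in dimension $1$ either.

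(c) Statement (c) holds even if the algorithm starts from an optimal quantizer. A logarithmic or slower cooling of the gain therefore cannot guarantee any approximation ratio.

(d) The proof of (4) and (a)–(c) uses only strong diffuseness, assumption (1) and condition (7) below. It applies as well to the *uniform* distribution on a suitable connected union of polygons. Take small pieces with the required areas and join them by very thin strips.

### 2.2. Construction of $\mu$

We identify $\mathbb R^2$ with a coordinate plane of $\mathbb R^d$. For a small $\sigma>0$ and a large $\ell$, set

$$a=(-3,-1+\sigma),\quad o=(0,-1+\sigma),\quad b=(3,-7+\sigma),\quad f=(0,\ell),$$

$$g=(-2,0),\quad q=(2,0),\quad z=(-2,-2+\sigma),\quad s=(2,-2),\quad c=(2.9,-0.6).$$

The point $o$ cuts the triangle $\Delta:=abf$ into three triangles. The quadrilateral is $Q:=aof\cup obf$. The third triangle $aob$ is its notch, and $z$ lies on $[a,b]$, at distance $1$ from $Q$. The point $g$ is interior to $aof$ and $q$ is interior to $obf$. The common edge $[o,f]$ lies on the bisector of $g$ and $q$.

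Here is the mechanism. Nearly all the mass is at $g$, most of the rest is at $q$, and most of what then remains is at $s$. Two units placed at $g$ and $q$ hide the whole of $Q$ from the units near $z$.

The only cheap way to remove the unit at $q$ is to attract it toward the remote vertex $f$, since a remote stimulus causes a long step. But this unit wins the mass at $f$ only if it is almost exactly at $q$, and the mass at $s$ keeps pulling it the other way. A third unit placed at $s$ absorbs this pull. Thus a third working unit makes it cheap to open the trap and send all the spare units to $z$. Once they are all there, nothing is cheap any more.

**Choice of $\sigma$ and $\ell$.** There is an absolute constant $c_0\in(0,1]$ such that

$$\max_{v\in\{a,o,b\}}\big(\|v-z\|-\|v-y\|\big)\ge c_0\|y-z\|\qquad(y\in aob).\tag{5}$$

Indeed, the left side is positive for $y\ne z$, because $y$ is a convex combination of $a$, $o$ and $b$. It grows linearly near $z$, because any direction pointing from $z$ into the notch has a positive inner product with $a-z$, $b-z$ or $o-z$. Finally, changing $\sigma$ only translates these four points.

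Put $\gamma:=3\sigma/c_0$ and $\xi:=\sigma/12$, and let $Z$ be the open ball $B(z,\gamma)$ of $\mathbb R^d$. Fix $\sigma\le1/100$ so that $\gamma\le\min(\delta,1/30)$ and $\gamma^2<\sigma/4$. Then set $\ell:=10^6n/\xi$, which exceeds $1/\delta$.

Let $\mathcal G$ be the set of configurations with one unit within $\xi$ of $g$, one within $\xi$ of $q$, and all the others in $\overline Z$.

**LEMMA 1 (Screening).** *Let $y$, $y'$ and $w$ be within $\xi$ of $g$, $q$ and $z$, respectively. Let $\omega$ be within $\sigma/100$ of $Q$, and put $R:=\min(\|\omega-y\|,\|\omega-y'\|)$. Then*

$$R<\|\omega-w\|\qquad\text{and}\qquad R^2\le\|\omega-z\|^2-\sigma/4.$$

**PROOF.** We have

$$\|a-z\|^2=2,\qquad\|o-z\|^2=5,\qquad\|b-z\|^2=50,$$

$$\|a-g\|^2=1+(1-\sigma)^2,\quad\|o-g\|^2=\|o-q\|^2=4+(1-\sigma)^2,\quad\|b-q\|^2=1+(7-\sigma)^2.\tag{6}$$

So each vertex $v$ of $aof$ satisfies $\|v-z\|-\|v-g\|\ge\sigma/3$, the case of $f$ being clear. Both inequalities follow, with $\|\omega-y\|$ in place of $R$, when $\omega$ is within $\sigma/100$ of such a vertex. Differences of squared distances are affine in $\omega$, so they extend to the neighborhood of the triangle. The same argument applies to $obf$ with $y'$. $\square$

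**Choice of a finite network.** Put $o':=(-1,-1+\sigma)$. Let $U_1$ be the triangle $ao'f$, and let $U_0$ be the part of $Q$ with second coordinate at most $-1/2$. The set $U:=U_0\cup U_1$ is the closure of a connected open set. It contains $a,o,b,f,s,c$, and $g$ is interior to it.

For $1\le j\le n-2$, define

$$p_j:=g-j\vartheta(1,1),\qquad a_j:=a+j\kappa(1,1),\qquad b_j:=b+j\kappa(-1,3),$$

where $\kappa:=\xi/(10n)$ and $\vartheta>0$ is small. These points belong to $U$. For $0\le j\le n-2$, let $\Pi_j:=\{g,q,p_1,\dots,p_j\}$.

**LEMMA 2 (No other hiding place).** *If $\vartheta$ is small enough, there are a finite set $F_0\subset U\setminus\{g\}$ and a constant $M\ge1$ such that*

$$\max_{v\in F_0}\big(\operatorname{dist}(v,\Pi)-\|v-y\|\big)\ge\operatorname{dist}(y,\Pi)/M$$

*in each of the following cases:*

(i) $\Pi=\{g\}$ *and* $y\in\Delta$;

(ii) $\Pi=\Pi_j$, $y\in\Delta$ *and* $\|y-z\|\ge2\gamma/3$.

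**PROOF.** If $p$ is interior to a triangle, any other point $y$ of the triangle is closer than $p$ to one of the vertices. The difference is at least a constant times $\|y-p\|$. Applied to $g$ and $\Delta$, this gives (i).

Applied to $g$ and $aof$, and to $q$ and $obf$, it gives (ii) for $j=0$ and $y\in Q$. In the notch we use (5). By (6), $\operatorname{dist}(v,\Pi_0)\ge\|v-z\|-\sigma$ for $v\in\{a,o,b\}$, so the maximum is at least $\sigma$. Thus $a,o,b,f$ suffice when $j=0$.

Adding the points $p_j$ does not change $\operatorname{dist}(v,\Pi)$ for $v\in\{o,b,f\}$, and changes it by at most $2n\vartheta$ for $v=a$. The bound therefore persists on $obf$. For small $\vartheta$, it also persists on the rest of the set in (ii), outside a fixed disc around $g$ contained in the interior of $U$.

Around $g$ and around each $p_j$, add to $F_0$ four *cross points*, one in each coordinate direction of the plane, at distance $\vartheta/10$. They give the bound near $g$ and near the $p_j$. At any other point $y$ of the closed disc, $v=y$ works on a neighborhood of $y$. Compactness completes the proof. $\square$

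We also put $s$, $c$ and all the $p_j$, $a_j$, $b_j$ in $F_0$. The points $g,q,p_j,a_j$ will be called *posts*.

For every set of posts $\Pi$ containing $g$, and all $v,v'\in F_0\setminus\Pi$, choose a *chain* $v=v_0,\dots,v_k=v'$ in $U\setminus\Pi$ such that

$$\|v_i-v_{i-1}\|<\min\big(\operatorname{dist}(v_i,\Pi),\,1/2\big).$$

This is possible because the interior of $U$ remains connected when finitely many points are removed. Let $F$ be the union of $F_0$ and of these chains.

Next fix a tolerance $\tau>0$, small in terms of everything chosen so far. The finitely many requirements on $\tau$ appear in Section 4. None involves the parameters below.

**Choice of the masses.** Take a small $m>0$ and set

$$L:=\log(1/m),\qquad\rho:=m^{1/m},\qquad V:=\xi L/400,\qquad\theta:=1/(2\ell^3|F|).$$

Last, take $\eta>0$ small in terms of $m$, and put $r:=\eta$. In particular, $r\ll\rho\ll m\ll\tau$.

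Let $q^*$ be the point of $[q,f]$ at distance $\rho$ from $q$. Put $B_q:=B(q^*,r)$, and $B_v:=B(v,r)$ for $v\in F\cup\{g\}$. These balls are disjoint. A stimulus outside all of them is called *residual*. We require that

$$\begin{gathered}\operatorname{supp}(\mu)\text{ lies within }r\text{ of }Q,\qquad\mu(\text{residual stimuli})\le\eta^2,\\ \mu(B_q)=\eta,\qquad\mu(B_s)=\eta m,\qquad\mu(B_v)=\eta m\theta\quad(v\in F\setminus\{s\}).\end{gathered}\tag{7}$$

The remaining mass, at least $1-2\eta$, is in $B_g$. A small constant plus a smooth bump in each ball gives such a density on $Q$ if $d=2$. If $d\ge3$, we do the same on the product of $Q$ with a closed ball of radius $r$.

The mass outside $B_g\cup B_q\cup B_s$ is at most $\eta m/\ell^3$. Three units at $g$, $q^*$ and $s$ therefore have distortion at most $\eta m/\ell$. For $x\in\mathcal G$, the ball $B_s$ alone contributes more than $\eta m$. This proves (4).

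## 3. The trap is hard to leave

In Sections 3 and 4, the gains form any deterministic sequence in $[\varepsilon/2,\varepsilon]$. All estimates hold for small $\varepsilon$, uniformly in this sequence and in the starting point. We set

$$T:=\lfloor e^{V/\varepsilon}\rfloor,\qquad N:=\lceil\varepsilon^{-2}\rceil,\qquad\lambda(y):=\Big\langle q-y,\frac{f-q}{\|f-q\|}\Big\rangle.$$

**DEFINITION 2.** A configuration is *locked* if one unit is within $10r$ of $g$, another is at a point $y'$ with $\|y'-q\|\le\xi/2$ and $\lambda(y')\ge m$, and the other $n-2$ units are in $Z$. It is *deeply locked* if these $n-2$ units are within $\xi$ of $z$.

**PROPOSITION 1.** *Start from a locked configuration. With probability at least $1/2$, the first two units stay within $\rho/4$ of $g$ and within $\xi$ of $q$, respectively, up to and including the earlier of time $T$ and the first time another unit leaves $Z$. If the start is deeply locked, the other units do not move before time $T$ on this event.*

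The proof relies on an exponential drift estimate of the kind found in [10].

**LEMMA 3.** *Let $(W_t)$ be adapted, with values in $[0,1]$. At each step it stays put, moves down to $(1-\varepsilon_t)W_t$, or moves up to $(1-\varepsilon_t)W_t+\varepsilon_t$. Let $\pi_t^-$ and $\pi_t^+$ be the conditional probabilities of the last two moves.*

(a) *Let $w\in(0,1)$ and $\beta^{w/8}\le1/2$. If $W_0=0$ and $\pi^+_t\le\beta\pi^-_t$ for all $t$, then*

$$\mathbb P\big(\max_{t\le T}W_t\ge w\big)\le(T+1)\beta^{w/(5\varepsilon)}.$$

(b) *If $W_0=m$ and $\pi^+_t\ge(m/2)\pi^-_t$ for all $t$, then*

$$\mathbb P\big(\min_{t\le T}W_t\le4\rho\big)\le(T+1)m^{1/(40\varepsilon)}.$$

**PROOF.** (a) Let $\varphi_t:=\beta^{-W_t/(2\varepsilon)}$. An up move multiplies $\varphi_t$ by at most $\beta^{-1/2}$. If $W_t\ge w/2$, a down move multiplies it by at most $\beta^{w/8}\le1/2$, so its drift is nonpositive. If $W_t<w/2$, then $\varphi_{t+1}\le\beta^{-w/(4\varepsilon)-1/2}$.

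At any stopping time bounded by $T$, the expectation of $\varphi$ is thus at most $(T+1)\beta^{-w/(4\varepsilon)-1/2}$. Markov's inequality gives the result for $\varepsilon\le w/10$.

(b) Let $\alpha:=m/20$ and $\varphi_t:=W_t^{-\alpha/\varepsilon}$. A down move multiplies $\varphi_t$ by at most $e^{2\alpha}\le1+4\alpha$. If $W_t\le\alpha/8$, an up move multiplies it by at most $(1+2\varepsilon/\alpha)^{-\alpha/\varepsilon}\le1/2$. The drift is then at most $\varphi_t(4\alpha\pi^-_t-\pi^+_t/2)\le0$.

If $W_t>\alpha/8$, then $\varphi_{t+1}\le(\alpha/16)^{-\alpha/\varepsilon}$. As before, the probability is at most $(T+1)(64\rho/\alpha)^{\alpha/\varepsilon}$. Finally, $64\rho/\alpha\le\sqrt\rho$ for small $m$, and $\rho^{\alpha/2}=m^{1/40}$. $\square$

**PROOF OF PROPOSITION 1.** Let $y_t$ and $y'_t$ be the positions of the units that start near $g$ and $q$. We use four processes of the above type. Each moves when the indicated unit wins. It moves up if the stimulus is of the indicated kind, and down otherwise.

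| Process | Unit | Moves up when the stimulus is | Initial value | Alarm |
|---|---|---|---|---|
| $W^1$ | $y$ | outside $B_g$ | $0$ | $W^1\ge\rho/(20\ell)$ |
| $W^2$ | $y'$ | outside $B_q$ | $0$ | $W^2\ge\xi/20$ |
| $W^3$ | $y'$ | residual | $0$ | $W^3\ge\rho/(20\ell)$ |
| $W^4$ | $y'$ | in $B_s$ | $m$ | $W^4\le4\rho$ |

We stop them at the first alarm, or when another unit leaves $Z$. We claim that, up to and including that time,

$$\|y_t-g\|\le10r+2\ell W^1_t,\qquad\|y_t'-q\|\le\xi/2+8W^2_t+2\ell W^3_t,$$

$$\lambda(y'_t)\ge W^4_t-2\rho-2\ell W^3_t.\tag{8}$$

These three inequalities hold at time $0$. Suppose that they hold at time $t$ and that no alarm has occurred. Then

$$\|y_t-g\|\le\rho/4,\qquad\|y_t'-q\|\le\xi,\qquad\lambda(y_t')\ge\rho.$$

Hence $\|y_t'-f\|\ge\|q-f\|+\rho\ge\|y_t-f\|+3\rho/4$. The points within $r$ of $f$ are thus closer to $y_t$ than to $y_t'$. The same holds near $a$ and $o'$, and by convexity on the $r$-neighborhood of $U_1$.

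So a nonresidual stimulus $\omega$ won by $y'$ lies in $B_q$ or within $r$ of $U_0$. In the first case, $\|\omega-q\|\le2\rho$. In the second, $\|\omega-q\|\le8$ and $\lambda(\omega)\ge0$, with $\lambda(\omega)\ge1$ on $B_s$. Any stimulus is within $2\ell$ of $g$ and of $q$. The claim at time $t+1$ follows by taking convex combinations.

Before we stop, $y$ wins all of $B_g$, and $y'$ wins all of $B_q$ and $B_s$. Lemma 3(a) applies to $W^1$, $W^2$ and $W^3$, with $\beta=4\eta$, $2m$ and $\eta$, respectively. Lemma 3(b) applies to $W^4$. If $m$ and then $\eta$ are small enough, each alarm has probability at most $(T+1)e^{-2V/\varepsilon}$, which tends to $0$.

This proves the first assertion. The second follows from Lemma 1. $\square$

We record the estimate on $W^1$ for later use:

**(R)** Suppose that a unit starts within $10r$ of $g$ and wins all of $B_g$ as long as it is within $\tau/4$ of $g$. The probability that it gets farther than $\tau/4$ within $T$ steps is at most $2e^{-V/\varepsilon}$.

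## 4. The trap is easy to enter

**PROPOSITION 2.** (a) *From any configuration, a locked configuration is reached within $N$ steps with probability at least $e^{-V/(8\varepsilon)}$.*

(b) *Suppose that one unit is within $\tau$ of $g$, another is within $\xi$ of $q$, and a third is outside $Z$. Then a deeply locked configuration is reached within $N$ steps with probability at least $e^{-V/(8\varepsilon)}$.*

### 4.1. Pulls and walks

We say that an operation *costs* $k$ if, conditionally on the past, it succeeds with probability at least $e^{-k/\varepsilon}$. Costs add up along successive operations. The letter $K$ denotes constants that do not depend on $m$, $\eta$ or $\varepsilon$.

A *pull toward $v$ with free set $\Phi$* is the following operation. Select a unit that wins at least a fraction $1/n$ of the mass of $B_v$. Then require that every stimulus outside $\Phi$ fall in $B_v$ and be won by this unit, until the unit is within a prescribed distance, at least $10r$, of the center of $B_v$. If it is that close already, nothing is done.

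The stimuli in $\Phi$ are unrestricted. In each use, the units that they move stay farther from the center of $B_v$ than the selected unit, by more than $2r$, and so do not compete with it.

The selected unit stays within $r$ of the segment joining its initial position to the center. The *duration* $u$ of the pull is the sum of the gains applied to this unit. Its distance to $B_v$ is multiplied by at most $e^{-u}$.

Each step brings the unit closer to every point of $B_v$, so its share of $B_v$ does not decrease. After duration $1$, its distance to the center has dropped by more than $4r$, and it wins the whole ball. There are at most $2u/\varepsilon+1$ prescribed stimuli. A pull of duration at most $u$ therefore costs

$$3\log n+3u\log\frac{\mu(\Phi^c)}{\mu(B_v)}.\tag{9}$$

We use the following five kinds of pull. Their costs follow from (7) and (9), since $r=\eta$ and $\eta\log(1/\eta)\to0$.

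| Name | Free set | Target | Duration | Cost |
|---|---|---|---|---|
| centering | $\varnothing$ | $g$, to within $10r$ | $\le\log(\ell/r)$ | $K$ |
| nudge | $\varnothing$ | any | $\le Kr$ | $K$ |
| $q$-pull | $B_g$ | $q$, to within $\tau/2$ | $\le K$ | $K$ |
| slow pull | $B_g\cup B_q$ | $v\in F$ | $\le K$ | $K$ |
| fast pull | $B_g$ | $v\in F$ | $u\le K$ | $K+3uL$ |

A post is *held* if some unit, chosen as its *holder*, is within $\tau$ of it. Given a set $\Pi$ of held posts, a unit at $w$ is *ahead at* $v\in F$ if

$$\|w-v\|\le\operatorname{dist}(v,\Pi)-3\tau.$$

Suppose that $g,q\in\Pi$. The stimuli of $B_g\cup B_q$ then move only units within $2\tau$ of these two posts. Those units remain there, and the posts remain held. If some unit is ahead at $v$, a slow pull toward $v$ is therefore legitimate. The selected unit stays farther than $2\tau$ from $\Pi$, and we bring it within $\tau$ of $v$.

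For small $\tau$, a unit within $\tau$ of a point of a chain is ahead at the next point. So, if some unit is ahead at a point of $F_0$, successive slow pulls bring a unit within $\tau$ of any given point of $F_0\setminus\Pi$. We call this a *walk*. It costs $K$ and leaves $\Pi$ held.

The selected unit may change during a walk. It does not change if all the other units are holders or lie in $Z$, because $\operatorname{dist}(Z,Q)>0.9$.

### 4.2. Occupying the posts

**LEMMA 4.** *Suppose that $\Pi=\{g\}$ or $\Pi=\Pi_j$ is held. In the second case, suppose that some unit other than the holders is outside $Z$. Then, at cost $K+L/\ell$, we obtain a configuration in which $\Pi$ is held and some unit is ahead at a point of $F_0$.*

**PROOF.** Let $w$ be the position of a unit other than the holders, taken outside $Z$ in the second case. It is within $r$ of $\Delta$. If $\operatorname{dist}(w,\Pi)\ge5M\tau$, Lemma 2 shows that this unit is already ahead. Otherwise, two units are within $5M\tau$ of the same post $p\in\Pi$.

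*Case $p\ne g$.* Let $v=s$ if $p=q$, and let $v$ be a cross point of $p$ otherwise. Then $p$ is the unique point of $\Pi$ closest to $v$. Make a fast pull toward $v$, until the selected unit is within $\|p-v\|-20M\tau$ of $v$. For small $\tau$, its duration is at most $1/(3\ell)$, and the selected unit is then ahead at $v$.

At least one of our two units is still within $5M\tau$ of $p$. A $q$-pull or a slow pull toward $p$ makes $p$ held again, without moving the unit that is ahead.

*Case $p=g$.* Make a centering, and let $w$ be the position of a second unit within $5M\tau$ of $g$. If $\|w-g\|\ge100r$, one of the cross points $v$ of $g$ satisfies

$$\|w-v\|\le\|g-v\|-\tfrac12\|w-g\|\le\|g-v\|-50r.$$

If $\|w-g\|<100r$, take any cross point $v$ of $g$. Nudge a unit to within $\|g-v\|-1000r$ of $v$, and center again. At least one of our two units has stayed within $100r$ of $g$, so this centering does not move the nudged unit.

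In both situations, one unit is within $10r$ of $g$ and another is within $\|g-v\|-50r$ of $v$. The stimuli of $B_g$ now move only units within $12r$ of $g$. A fast pull toward $v$ is therefore legitimate. It produces a unit that is ahead at $v$, after a duration at most $1/(3\ell)$. $\square$

**LEMMA 5.** *From any configuration, $g$ and $q$ can be made held at cost $K+L/\ell$, unless the exceptional event in* (R) *occurs.*

**PROOF.** Make a centering, apply Lemma 4 with $\Pi=\{g\}$, and center again. Let $y$ denote the position of the centered unit.

Start a walk toward $s$, with one change: a stimulus in $B_q$ is free only if it is won by $y$. Interrupt the walk as soon as one of the following occurs:

(i) some unit other than $y$ wins at least a fraction $m$ of the mass of $B_q$;

(ii) $\|y-g\|\ge\tau$.

Until then, the stimuli that are not free have mass at most $(n+2)\eta m$, so the cost is still $K$. The free stimuli move only units within $2\tau$ of $g$, and $y$ stays within $10r$ of $[g,q^*]$. The interruption must occur, since a unit near $s$ is much closer to $q$ than $g$ is.

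At the interruption, put $\zeta:=\|y-g\|$. Then $\zeta\le2\tau$ and

$$\|y-q^*\|\le\|g-q^*\|-\zeta+20r.$$

In case (i), the unit in question is within $\|g-q^*\|-\zeta+22r$ of $q^*$. Nudge it toward $q$ until its distance to $q^*$ has dropped by $50r$. Its initial share is only known to be at least $m$, but the cost is still $K$. From then on, the units moved by $B_g$ stay within $\zeta+3r$ of $g$, so they do not compete for $B_q$. A $q$-pull and a centering finish the work.

In case (ii), suppose first that another unit is within $\tau/2$ of $g$. The units moved by $B_g$ then stay within $\tau/2+3r$ of $g$, while $\zeta\ge\tau$. Again a $q$-pull is legitimate, and we are done.

Otherwise, no other unit has been within $\tau/2$ of $g$ during the walk, since it would have remained there. So $y$ won all of $B_g$ while it was within $\tau/4$ of $g$. This is the exceptional event in (R). $\square$

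### 4.3. Opening and closing the trap

The next lemma is where the third working unit is used.

**LEMMA 6.** *Suppose that $g$, $q$ and at least one other post $p$ are held, and that all the units other than the holders are in $Z$.*

(a) *At cost $K+16L/\ell$, the holder of $q$ can be moved toward $f$ until its distance to $q$ reaches $4+1/\ell$. At the end, the other posts are held, the holder of $g$ is within $10r$ of $g$, and the units of $Z$ have not moved.*

(b) *Suppose that, later on, this unit is still in that position and $g$ is held. Suppose also that every other unit is within $\tau$ of a post other than $q$, or within $0.1$ of $z$. Then this unit can be made to hold $q$ again, at cost $K+3L/\ell$.*

**PROOF.** (a) Walk the holder of $p$ to $s$. It now wins all of $B_s$, and these stimuli keep it within $\tau$ of $s$.

Pull the holder of $q$ to within $\rho/4$ of $q^*$, with free set $B_g\cup B_s$. The duration is at most $\log(8/\rho)\le2L/m$. Since $B_s$ is free,

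$$\log\frac{\mu(\Phi^c)}{\mu(B_q)}\le\log\Big(1+\frac m{\ell^3}\Big)\le\frac m{\ell^3}.$$

By (9), this long pull costs only $K+6L/\ell^3$.

Walk the unit at $s$ back to $p$, and make a centering. Meanwhile, the holder of $q$ receives only stimuli from $B_q$, so it remains within $\rho/4$ of $q^*$. Its distance to $f$ is thus at most $\|g-f\|-3\rho/4$. Every other unit is at distance at least $\|g-f\|-10r$ from $f$.

The holder of $q$ therefore wins all of $B_f$. A fast pull toward $f$ brings it to the required distance in a duration at most $5/\ell$.

(b) The unit is within $0.02$ of $(2,4)$, so its distance to $c$ is less than $4.8$. All the other units are farther than $4.9$ from $c$. A fast pull toward $c$, of duration at most $1/\ell$, brings it within $4-1/\ell$ of $q$. It is then the closest unit to $q$, and a $q$-pull concludes. $\square$

Between (a) and (b), we say that the trap is *open*. In the operations below, while the trap is open, every unit except the holder of $g$ stays farther than $2\tau$ from $g$ and farther than $4+2\tau$ from $q$. For the units travelling toward $b$, this holds because the line $(a,b)$ is at distance $(6-\sigma)/\sqrt2>4.2$ from $q$.

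The holder of $g$ then wins all of $B_g\cup B_q$, and slow pulls are legitimate, unless the exceptional event in (R) occurs.

### 4.4. Proof of Proposition 2

First make $g$ and $q$ held. In case (a) we use Lemma 5. In case (b) we use a $q$-pull, after which some unit other than the two holders is still outside $Z$. If all the other units are in $Z$, which can only happen in case (a), go directly to Step 3.

*Step 1: gathering the units.* Suppose that $\Pi_j$ is held, with $j<n-2$. If a unit other than the holders is outside $Z$, then Lemma 4 and a walk make $\Pi_{j+1}$ held. This applies in particular when $j=0$.

Otherwise $j\ge1$, and we open the trap by Lemma 6(a). The units of $Z$ are now the closest ones to $b$. Their distance to $b$ is less than $7.2$, against more than $8$ for the others. A slow pull toward $b$ takes one of them out of $Z$, while keeping it within $3\gamma\le0.1$ of $z$. Close the trap by Lemma 6(b). We are back in the previous situation.

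After at most $n-2$ rounds, $\Pi_{n-2}$ is held.

*Step 2: sending them to $z$.* Walk the holder of each $p_j$ to $a_j$, and open the trap.

The segments $[a_j,b_j]$ are parallel to $(1,-1)$ and spaced by $\sqrt2\kappa$. Their origins $a_j$ lie on a line perpendicular to them. Advance the $n-2$ units in turn, each by a length $\kappa^2/10$, using for the $j$th unit a slow pull toward $b_j$. Repeat until each has travelled $\sqrt2$.

We must check that the $j$th unit wins all of $B_{b_j}$. Let $R\le9$ be its distance to $b_j$. Another travelling unit is ahead of it by at most $\kappa^2/10+O(\tau)$ along the common direction. The squared distance from that unit to $b_j$ is therefore at least

$$(R-\kappa^2/10)^2+2\kappa^2-O(\tau)\ge R^2+\kappa^2/10.$$

Moreover, $\|b-a\|^2=72$ while $\|b-g\|^2>73.8$, so the holder of $g$ does not compete. The former holder of $q$ is farther still.

The $j$th unit ends within $\kappa^2/10+O(\tau)$ of $z+j\kappa(1,1)$, hence within $\xi$ of $z$. The number of pulls does not depend on $m$, so they cost $K$ altogether. Close the trap.

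*Step 3: locking.* Make a centering. Then make a fast pull toward $s$, until the holder of $q$ satisfies $\lambda\ge m$. The duration is at most $2\tau\le1/(3\ell)$, and this unit stays within $\xi/2$ of $q$. The configuration is now locked. It is deeply locked if Steps 1 and 2 were carried out.

*Total cost.* The trap has been opened at most $n$ times, so the total cost is at most $K+25nL/\ell$. By the choice of $\ell$, the second term equals $V/100$. Since $K$ does not depend on $m$, the total is at most $V/10$ when $m$ is small.

Thus, with probability at least $e^{-V/(10\varepsilon)}$, either the procedure succeeds or it is interrupted by one of at most $n+1$ exceptional events of type (R).

The procedure prescribes $O(1/\varepsilon)$ stimuli. At each step, the stimulus is outside the free set with probability at least $\eta m\theta$. The probability that the procedure is still running at time $N$ is therefore at most $e^{-c_1/\varepsilon^2}$, for some $c_1>0$. The probability of success by time $N$ is at least

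$$e^{-V/(10\varepsilon)}-2(n+1)e^{-V/\varepsilon}-e^{-c_1/\varepsilon^2}\ge e^{-V/(8\varepsilon)}.\qquad\square$$

## 5. Asymptotic behavior as the gain goes to 0

**PROPOSITION 3.** *For small $\varepsilon$, any initial distribution and any deterministic gains in $[\varepsilon/2,\varepsilon]$,*

$$\frac1T\sum_{t<T}\mathbb P(X^t\notin\mathcal G)\le e^{-V/(2\varepsilon)}.$$

**PROOF.** From any starting point, reach a locked configuration by Proposition 2(a), and then use Proposition 1. The chain stays in $\mathcal G$ for $T$ steps or until a unit leaves $Z$. In the latter case, Proposition 2(b) leads to a deeply locked configuration. Proposition 1 then keeps the chain in $\mathcal G$ for $T$ further steps.

So, with probability at least $\pi:=\frac14e^{-V/(4\varepsilon)}$, at most $3N$ of the first $T$ times are spent outside $\mathcal G$.

Call a time $t<T$ *marked* if $X^t\notin\mathcal G$ and at most $3N$ times of $[t,t+T)$ are spent outside $\mathcal G$. All the marked times lie in the window of the first one, so there are at most $3N$ of them. By the Markov property, $t$ is marked with probability at least $\pi\,\mathbb P(X^t\notin\mathcal G)$. Hence

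$$\sum_{t<T}\mathbb P(X^t\notin\mathcal G)\le3N/\pi\le Te^{-V/(2\varepsilon)}.\qquad\square$$

**END OF THE PROOF OF THEOREM 2.** (a) Apply Proposition 3 to the stationary chain.

(b) Since $\mathcal G$ is closed, $\nu^0(\mathcal G)=1$. By (2), $\nu^0$-almost every $x$ is an equilibrium. Fix such an $x\in\mathcal G$. The units near $g$ and $q$ are alive.

Suppose that a unit $x_i\in\overline Z$ is alive too. It is then the mean of its cell. By Lemma 1, every $\omega\in C_i(x)\cap\operatorname{supp}(\mu)$ satisfies

$$\|\omega-z\|^2-\|\omega-x_i\|^2\ge\sigma/4.$$

Averaging over the cell gives $\|x_i-z\|^2\ge\sigma/4>\gamma^2$, a contradiction. So exactly two units are alive.

For $\omega\in\operatorname{supp}(\mu)$, let $R$ be its distance to the two living units. Since all the other units are dead, each $x_i\in\overline Z$ satisfies $\|\omega-x_i\|\ge R$. For $0<u\le1$, Lemma 1 gives

$$\|\omega-(1-u)x_i-uz\|^2\ge R^2+u\sigma/4-u\gamma^2>R^2.$$

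Moving $x_i$ along $[x_i,z]$ thus leaves it dead and preserves the equilibrium. If $x_i=z$, Lemma 1 allows any displacement of length at most $\xi$.

(c) From some large time on, cut the time axis into successive windows. The window that starts at time $k$ has length $\lfloor e^{V/\varepsilon_k}\rfloor\le\sqrt k$.

Since $\varepsilon_t\ge2V/\log t$, the gain is more than halved in only $O(\log\log t)$ of the windows that start before time $t$. Their total length is $o(t)$, and so is the length of the window containing $t$. Proposition 3 applies to each of the other windows, with a bound that tends to $0$. $\square$

**PROVISIONAL REMARKS.** One part of the question raised in [3] remains open. Corollary 1 gives $\nu^0(D)=1$ for convex supports and for $n\le3$. We do not know whether this holds under (1) for a nonconvex support and $n\ge4$. In Theorem 2 the dead units gather in a ball of arbitrarily small prescribed radius, but we do not claim that they coincide. By Theorem 1(b), a counterexample would have to be made of dead units.

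Our distribution depends on $n$, and its mass is very unevenly spread. It would be interesting to know whether a single distribution satisfying (1) can kill a positive proportion of the units for all large $n$.

## Conclusion

For compactly supported, strongly diffuse stimuli, the constant gain CLVQ algorithm always has a stationary regime. As the gain vanishes, this regime keeps all the units alive if the support is convex, and at least two of them in general. The bound two is attained, for each $n\ge3$, by a smooth positive density on a quadrilateral. So the concentration on equilibria proved in [3] cannot be strengthened, under its own assumptions, to concentration on equilibria that are attracting or that use more than two units. Irreducibility and slow cooling alone do not ensure a good quantization on a nonconvex support.
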